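# COVARIANCE SPECTRA IDENTIFY QUASI-ANALYTIC POOLING KERNELS IN RANDOM RECURRENT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a temporal pooling rule be recovered from the eigenvalues of the covariance it produces? We consider a linear random recurrent network of infinite width, with stability gap $\varepsilon$, pooled by a kernel $h$ over a window $T$. The known limit for its largest eigenvalues is unchanged when filter power is rearranged across frequencies. We show that the lost information reappears among eigenvalues of order $T^3$. An exact variational formula, valid for every kernel and every stable gain, gives a limiting measure $\sigma$ at this scale whenever $T\to\infty$ and $T\varepsilon\to\zeta<\infty$.

For smooth kernels, this measure has an expansion with infinitely many growing terms:

$$\int\log(1+ty)\,\sigma(dy)\sim\sum_{j\ge0}\Big(\tfrac32b_j^2\,t^{2/3^{j+1}}-\zeta b_j\,t^{1/3^{j+1}}\Big),\qquad t\to\infty .$$

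The coefficients encode the orthogonal-polynomial recurrence of $|\widehat h|^2$. One limiting spectrum therefore determines $\zeta$ and the energy of every derivative of $h$. Among smooth kernels, it identifies Gaussian, band-limited, and all other quasi-analytic kernels up to Fourier phase. Identification of causal kernels remains open, and we show that the expansion alone cannot settle it.

## 1 INTRODUCTION

A pooling kernel is a function of time. The principal-component variances of pooled activity are an unordered list with no time or frequency labels. Anonymous (2026) showed that two kernels can agree in the first two moments of this list and disagree in the third. We ask whether two kernels can agree in the whole spectrum. In the language of Kac (1966), can one hear the shape of the pooling window?

The available critical laws suggest that one cannot. The zero-frequency law (Hu & Sompolinsky, 2022) and the equal-time law (Feng, 2026) retain no window shape. The intermediate product law of Anonymous (2026) depends on the kernel only through the integrals of $|\widehat h|^{2p}$. Moving a band of filter power to an unused frequency changes none of them.

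That product law concerns eigenvalues of order $T/\varepsilon^2$ in the regime $T\sqrt\varepsilon\to\infty$, $T\varepsilon\to0$. We also send the width $N$ to infinity first, and then assume only

$$T\to\infty,\qquad T\varepsilon\to\zeta\in[0,\infty).$$

We examine eigenvalues of order $T^3$, whose ranks are of order $N/T^2$. At this scale the frequencies passed by the filter interact, so their arrangement matters.

The paper makes four contributions.

1. We express the log-determinant of any pooled covariance, at any stable gain, as the infimum of a sum of three nonnegative terms.
2. We obtain the limiting spectrum at scale $T^3$. For $\zeta>0$, this gives every moment at the boundary between intermediate and long windows.
3. We prove that its logarithmic transform has an expansion in the powers $2/3,1/3,2/9,1/9,2/27,\dots$, with explicit coefficients.
4. We deduce that the spectrum determines the filter power of a quasi-analytic kernel among all smooth kernels.

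Fourier phase never enters the covariance, so $|\widehat h|$ is the most that any spectral method could recover. All statements concern the circular limit.

## 2 POOLED COVARIANCE AND FILTER POWER

Take a standard circular element $c$ with trace $\tau$, a gain $0<g<1$, and $\varepsilon=1-g^2$. The stationary system $dx_s=-(1-gc)x_s\,ds+dB_s$ has spectral density

$$Q_\omega=(1+i\omega-gc)^{-1}(1-i\omega-gc^*)^{-1}.$$

We use the standard facts $\tau(c^jc^{*k})=\delta_{jk}$ and $\|c^n\|^2\le e(n+1)$; for the latter, see Feng (2026, proof of Lemma 2.7). The Neumann series then gives

$$\tau(Q_\omega)=\frac1{\varepsilon+\omega^2},\qquad \|Q_\omega\|=\frac{O(\varepsilon^{-3})}{1+\omega^2}.\tag{1}$$

For a positive measure $m$ with $\int(1+\omega^2)^{-1}dm<\infty$, put $C_m=\int Q_\omega\,m(d\omega)$. The choice $m=d\omega/2\pi$ is the equal-time covariance.

A *kernel* is a real function $h$ with $\|h\|_2=1$. With $\widehat h(x)=\int h(s)e^{-ixs}ds$, its filter power is the even probability measure $m_h(dx)=|\widehat h(x)|^2dx/2\pi$. The pooled feature $T^{-1/2}\int h(s/T)x_s\,ds$ has covariance

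$$C_{T,h}=\int Q_{x/T}\,m_h(dx).$$

If $\mu_{T,h}$ is its spectral distribution, the *window-scale measure* is

$$\sigma_T(E)=T^2\mu_{T,h}(T^3E),\qquad E\subset(0,\infty).\tag{2}$$

Our formulas are written on $L^2(m)$. Let $\Omega$ be multiplication by the frequency and $\mathbf 1$ the constant function. Let $\mathcal D(m)$ consist of the positive finite-rank operators $D$ with $D=1_ID1_I$ for some bounded interval $I$. For operators, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and

$$\|H\|_W=\|W^{-1/2}HW^{-1/2}\|_2 .$$

This weighted norm decreases when the positive operator $W$ increases.

## 3 AN INVERSE THEOREM FOR THE POOLING KERNEL

Write $\ell(x)=\log(1+x)-x/(1+x)$.

**Theorem 1 (Variational formula at every stable gain).** *For $D\in\mathcal D(m)$, put $V_0=1+\Omega^2$, $V=V_0+D$, and $U=\varepsilon+\Omega^2+D$. For every $t\ge0$,*

$$\tau\log(1+tC_m)=\inf_{D\in\mathcal D(m)}\Big\{\operatorname{tr}\ell(V_0^{-1/2}DV_0^{-1/2})+\frac{g^2}2\|[\Omega,D]\|_{UV}^2+t\langle\mathbf 1,U^{-1}\mathbf 1\rangle\Big\}.\tag{3}$$

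When $m$ is infinite, the last pairing means $\langle1_I,U^{-1}1_I\rangle+\int_{I^c}(\varepsilon+\omega^2)^{-1}dm$. The commutator term is the one that measures distances between frequencies.

For a finite measure $m$ and $\zeta>0$, define

$$F_{m,\zeta}(t)=\inf_{D\in\mathcal D(m)}\Big\{\tfrac12\|D\|_2^2+\tfrac12\|[\Omega,D]\|_{\zeta+D}^2+t\langle\mathbf 1,(\zeta+D)^{-1}\mathbf 1\rangle\Big\}.\tag{4}$$

This decreases in $\zeta$. Set $F_{m,0}=\lim_{\zeta\downarrow0}F_{m,\zeta}$ and abbreviate $F_{h,\zeta}=F_{m_h,\zeta}$.

**Theorem 2 (Window-scale law).** *Let $T\to\infty$ and $T\varepsilon\to\zeta\in[0,\infty)$. If $\zeta=0$, assume $h'\in L^2$. Then $\sigma_T$ converges vaguely on $(0,\infty)$ to the unique measure $\sigma_{h,\zeta}$ satisfying*

$$\int\log(1+ty)\,\sigma_{h,\zeta}(dy)=F_{h,\zeta}(t),\qquad t>0.\tag{5}$$

*If $\zeta>0$, then also $\tau(C_{T,h}^p)\sim T^{3p-2}\int y^p\,\sigma_{h,\zeta}(dy)$ for each integer $p\ge1$.*

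Call $h$ *smooth* if all its derivatives belong to $L^2$. The even moments of $m_h$ are then $\int x^{2j}dm_h=\|h^{(j)}\|_2^2$. Because $m_h$ is even, its orthonormal polynomials obey

$$xp_j=a_{j+1}p_{j+1}+a_jp_{j-1},$$

with Jacobi parameters $a_j>0$. In particular, $a_1=\|h'\|_2$. Define

$$b_0=1,\qquad b_j^3=a_j^2\,b_{j-1}.\tag{6}$$

**Theorem 3 (Triadic expansion).** *For a smooth kernel, $\zeta\ge0$, and every $J\ge1$,*

$$F_{h,\zeta}(t)=\sum_{j=0}^{J-1}\Big(\tfrac32b_j^2\,t^{2/3^{j+1}}-\zeta b_j\,t^{1/3^{j+1}}\Big)+O\big(t^{2/3^{J+1}}\big),\qquad t\to\infty.\tag{7}$$

The expansion begins

$$\tfrac32t^{2/3}-\zeta t^{1/3}+\tfrac32\|h'\|_2^{4/3}t^{2/9}-\zeta\|h'\|_2^{2/3}t^{1/9}+\cdots .$$

The first term is universal. The second gives the distance to instability, in units of $1/T$, without knowledge of the kernel. Each later pair adds one derivative of $h$.

Call a smooth kernel *quasi-analytic* if $\sum_{j\ge1}\|h^{(j)}\|_2^{-1/j}=\infty$. Gaussian, hyperbolic-secant, and band-limited kernels qualify.

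**Corollary 1 (Spectral identification).** *Let $h$ and $\tilde h$ be smooth kernels, and suppose $\sigma_{h,\zeta}$ and $\sigma_{\tilde h,\tilde\zeta}$ agree on some interval $(0,y_0)$. Then $\zeta=\tilde\zeta$ and $\|h^{(j)}\|_2=\|\tilde h^{(j)}\|_2$ for all $j$. If $m_h$ is determined by its moments, in particular if $h$ is quasi-analytic, then $m_h=m_{\tilde h}$.*

**Same product law, different spectrum.** Let $\beta\ne0$ be a real, even $C^\infty$ bump supported in $(-\frac12,\frac12)$. For $r\ge1$, define a kernel by

$$\widehat h_r(x)\propto\beta(x-r)+\beta(x)+\beta(x+r).$$

The integrals of $|\widehat h_r|^{2p}$ do not depend on $r$. Hence this family shares one intermediate product law, together with the denoising and readout curves that Anonymous (2026) derives from it. Yet $\|h_r'\|_2^2=\frac23r^2+\text{const}$, so the $t^{2/9}$ term separates all its members. This happens at $\zeta=0$, within the intermediate regime itself.

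**What the expansion cannot see.** Let $h$ be smooth and causal, so that it is supported on $[0,\infty)$. Then $(h*h)(\cdot-1)$ vanishes near the origin, and its Fourier transform has all moments zero. The even, nonnegative function

$$|\widehat h(x)|^2+\tfrac12\operatorname{Re}\big(e^{-ix}\widehat h(x)^2\big)$$

therefore defines a different filter power with the same coefficients in Eq. (7). This is Krein's indeterminacy mechanism (Akhiezer, 1965). It does not show that the two full spectra coincide.

Kernels with jumps depart from the expansion earlier. Let $\phi_h(r)=\int h(s+r)h(s)\,ds$.

**Proposition 1 (Kernels with jumps).** *Let $\zeta>0$ and $|\widehat h(x)|=O((1+|x|)^{-1})$. Then $F_{h,\zeta}(t)\sim\frac32t^{2/3}$ as $t\to\infty$, and*

$$\sigma_{h,\zeta}([y,\infty))\sim\frac{3\sqrt3}{4\pi}\,y^{-2/3},\qquad y\downarrow0.$$

*If also $1-\phi_h(r)\ge\kappa|r|$ near zero for some $\kappa>0$, then*

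$$\liminf_{t\to\infty}\,t^{-1/3}\big(F_{h,\zeta}(t)-\tfrac32t^{2/3}\big)>-\zeta .$$

Boxcar and causal-exponential pooling satisfy both hypotheses. They keep the universal leading term, but their jumps corrupt the term that reveals the stability gap.

## 4 PROOF STRATEGY

For finitely many frequencies, the covariance is governed by a matrix Dyson equation. We show that every critical point of the functional in Eq. (3) produces the solution with positive real part. Uniqueness of that solution identifies the minimum. Since the three terms are nonnegative, direct comparisons then handle both a continuum of frequencies and the limit $T\to\infty$.

The exponents in Eq. (7) can be anticipated by taking $\zeta=0$ and $D=\operatorname{diag}(u_0,u_1,\dots)$ in the orthonormal-polynomial basis. If the $u_j$ decrease rapidly, the cost is approximately

$$\frac t{u_0}+\frac{u_0^2}2+\frac{a_1^2u_0}{u_1}+\frac{u_1^2}2+\frac{a_2^2u_1}{u_2}+\cdots .$$

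Successive minimization gives $u_0^3=t$ and $u_j^3=a_j^2u_{j-1}$. The main estimate, Lemma 3, makes this rigorous: over all operators $D$, removing one row of the Jacobi matrix replaces $t$ by $a_1^2t^{1/3}$ with bounded error. Appendices A–D contain the proofs.

## 5 EXACT CONSISTENCY CHECKS

Take atoms of mass $w_i$ at frequencies $\omega_i$, and write $u_i=\varepsilon+\omega_i^2$ and $v_i=1+\omega_i^2$. The terms of second order in $(D,t)$ in Eq. (3) are

$$\frac12\sum_{i,j}\frac{u_iu_j+g^2(\omega_i-\omega_j)^2}{u_iu_jv_iv_j}|D_{ij}|^2-t\sum_{i,j}\frac{\sqrt{w_iw_j}}{u_iu_j}D_{ij}.$$

Minimizing and comparing with $-\frac12t^2\tau(C_m^2)$ gives

$$\tau(Q_{\omega_i}Q_{\omega_j})=\frac{v_iv_j}{u_iu_j[(\varepsilon+\omega_i\omega_j)^2+(\omega_i-\omega_j)^2]},$$

which is Eq. (22) of Anonymous (2026). At the window scale this becomes

$$\int y^2\,d\sigma_{h,\zeta}=\zeta^{-3}\int_0^\infty e^{-\zeta r}\phi_h(r)^2\,dr.$$

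For the boxcar it equals $\zeta^{-4}[1-2/\zeta+2(1-e^{-\zeta})/\zeta^2]$, in agreement with their Eq. (59).

For $m=\delta_0$, Eq. (4) gives $F'=1/u$, where $u^3-\zeta u^2=t$. The branch point $t=-4\zeta^3/27$ corresponds to an upper spectral edge at $27/(4\varepsilon^3)$. This matches the circular resolvent norm of Haagerup et al. (2010).

**Relation to earlier spectral results.** The closest work is Anonymous (2026), which proves the intermediate law and obtains the boxcar second moment at $T\varepsilon\asymp1$. Calvo et al. (2026) give an exact boxcar matrix identity. Erdős et al. (2018) use a matrix Dyson equation for first moments, and Feng (2026) proves the equal-time critical law jointly in width and gap.

Zavatone-Veth (2026) finds a scalar spectral equation in discrete time but an infinite hierarchy in continuous time. Theorem 1 characterizes that continuous-time spectrum in closed variational form, though not by a scalar equation.

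Several of our tools are borrowed. Passing from resolvent equations to log-determinants is familiar from deterministic equivalents (Hachem et al., 2007). Removing one Jacobi coefficient at a time follows the step-by-step sum rules of Killip & Simon (2003). Recovering an analytic object from successive asymptotic invariants is the pattern of Zelditch (2009). We know of no earlier version of Eq. (3), Eq. (7), or Corollary 1.

**Discussion and limitations.** In the intermediate regime, eigenvalues of order $T^3$ carry only an $O(T\varepsilon)$ share of the variance. They nevertheless identify a quasi-analytic filter, while the limit law of the dominant eigenvalues does not.

This is an identifiability result. The exponents decay geometrically, so high derivatives would be very hard to estimate from data. We do not prove uniqueness at fixed $(g,T)$, against nonsmooth competitors, or for causal kernels.

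## AI USE STATEMENT

An AI system derived these results and wrote the text. No numerical experiments were run.

## A PROOF OF THE VARIATIONAL FORMULA

We use one result from operator-valued free probability (Speicher, 1998; Helton et al., 2007, Theorem 2.1). Let $S$ be a centered matrix-valued semicircular element, $\mathsf E=\mathrm{id}\otimes\tau$, and $\eta(W)=\mathsf E[SWS]$. If the matrix $M$ has positive definite real part, then $W=\mathsf E(M+iS)^{-1}$ is the unique solution with positive definite real part of

$$W^{-1}=M+\eta(W).\tag{8}$$

### A.1 Finitely many frequencies

Let $\Omega$ be a Hermitian $d\times d$ matrix, $Z=1+i\Omega$, and $A=Z\otimes1-1\otimes gc$. The operator $A$ is invertible. For a matrix $P\ge0$, set

$$X_P=\mathsf E(A^*A+P)^{-1},\qquad L(P)=(\operatorname{tr}\otimes\tau)\big[\log(A^*A+P)-\log A^*A\big].$$

Then $dL=\operatorname{tr}(X_P\,dP)$.

If $m$ is the spectral measure of $\Omega$ in a vector $v$, then $v^*(A^*A)^{-1}v=C_m$. The resolvent identity gives $v^*(A^*A+tvv^*)^{-1}v=C_m(1+tC_m)^{-1}$. Integrating in $t$,

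$$L(tvv^*)=\tau\log(1+tC_m).\tag{9}$$

For $X>0$, define

$$\mathcal G_P(X)=\log\det(X^{-1}+g^2)+\operatorname{tr}\big[(1+g^2X)^{-1}ZXZ^*+PX\big]-\log\det V_0-d.$$

Put $U=X^{-1}$, $V=U+g^2$, and $D=V-V_0$. Work in an eigenbasis of $U$, with eigenvalues $u_i$ and $v_i=u_i+g^2$. Since $V_0=ZZ^*$, symmetrization in $i,j$ gives

$$\operatorname{tr}\big[UV^{-1}ZU^{-1}Z^*-V^{-1}V_0\big]=\sum_{i\ne j}|\Omega_{ij}|^2\frac{u_i-u_j}{v_iu_j}=\frac{g^2}2\sum_{i,j}|\Omega_{ij}|^2\frac{(u_i-u_j)^2}{u_iu_jv_iv_j}.$$

Because $[\Omega,U]=[\Omega,D]$, it follows that

$$\mathcal G_P(X)=\operatorname{tr}\ell(V_0^{-1/2}DV_0^{-1/2})+\frac{g^2}2\|[\Omega,D]\|_{UV}^2+\operatorname{tr}PU^{-1}.\tag{10}$$

All three terms are nonnegative, since $\ell\ge0$ on $(-1,\infty)$.

**Lemma 1 (Identification of the minimizer).** *For every $P\ge0$, the matrix $X_P$ minimizes $\mathcal G_P$, and the minimum is $L(P)$.*

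*Proof.* Suppose first that $P>0$. On a sublevel set, the first term of Eq. (10) bounds $U$ and the last bounds $U^{-1}$. A minimizer $X$ therefore exists. With $H=1+g^2X$, its stationarity equation is

$$X^{-1}=P+g^2Y+Z^*H^{-1}Z,\qquad Y:=H^{-1}-H^{-1}ZXZ^*H^{-1}.\tag{11}$$

We claim that $Y>0$. For $K=H^{-1/2}ZX^{1/2}$, Eq. (11) reads

$$H^{1/2}YH^{1/2}=1-KK^*,\qquad X^{1/2}(P+g^2Y)X^{1/2}=1-K^*K.$$

Suppose $\gamma=\|K\|^2-1\ge0$. The first identity gives $Y\ge-\gamma H^{-1}$, and then the second gives

$$1-K^*K\ge X^{1/2}PX^{1/2}-\gamma g^2XH^{-1}>-\gamma .$$

This is impossible, because $-\gamma$ is an eigenvalue of $1-K^*K$. Thus $\|K\|<1$ and $Y>0$.

Consequently,

$$W=\begin{pmatrix}H&-Z\\ Z^*&P+g^2Y\end{pmatrix}^{-1}$$

has positive definite real part. By block inversion and Eq. (11), its diagonal blocks are $Y$ and $X$. It therefore solves Eq. (8) with

$$M=\begin{pmatrix}1&-Z\\ Z^*&P\end{pmatrix},\qquad S=\begin{pmatrix}0&-igc\\ igc^*&0\end{pmatrix},\qquad\eta(W)=g^2\operatorname{diag}(W_{22},W_{11}).$$

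The lower right block of $(M+iS)^{-1}$ is $(A^*A+P)^{-1}$. Uniqueness yields $X=X_P$.

Since $X_P$ is smooth in $P$ and is a critical point, $d[\mathcal G_P(X_P)]=\operatorname{tr}(X_P\,dP)=dL$. Hence $\mathcal G_P(X_P)-L(P)$ is constant. By continuity, both this statement and the minimality of $X_P$ extend to $P\ge0$. At $P=0$, Eq. (1) gives $X_0=(\varepsilon+\Omega^2)^{-1}$. Then $D=0$, so the constant is zero. □

As $X_P\le X_0$, the minimizer has $D\ge0$. Equations (9) and (10) now prove Theorem 1 in finite dimension, with any vector $v$ in place of $\mathbf 1$.

### A.2 General measures

Let $m$ have compact support. Choose multiplications $\Omega_n$ by step functions with $\|\Omega_n-\Omega\|\to0$. The range of any $D\in\mathcal D(m)$ lies, together with $\mathbf 1$, in a finite-dimensional $\Omega_n$-invariant subspace. Thus Eq. (3) holds with $\Omega_n$ on the right and the corresponding atomic measure on the left.

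The left sides converge by norm continuity of $Q_\omega$. On the right, comparison with $D=0$ restricts attention to costs at most $t\,m(\mathbb R)/\varepsilon$. The first term then bounds $\|D\|_2$ uniformly in $n$, and likewise for $\Omega$. On such a bounded set the costs converge uniformly, because $U\ge\varepsilon$, $V\ge1$, and $0\le\ell'(x)\le x$ for $x\ge0$. This proves the compactly supported case.

For general $m$, the infimum over operators supported in $I$ is therefore

$$\tau\log(1+tC_{m|_I})+t\int_{I^c}(\varepsilon+\omega^2)^{-1}dm.$$

Let $I\uparrow\mathbb R$ and use Eq. (1). □

## B PROOF OF THE WINDOW-SCALE LAW

Write $\mathcal S(D)$ for the cost in Eq. (4) and $\mathcal K(D)$ for its commutator term. Directly from the definition, $F_{m,\zeta}(t)$ is increasing and concave in $t$ and is invariant under translation of $m$. For $w>0$ and $0<\zeta<\zeta'$, we also have

$$F_{wm,\zeta}(t)=F_{m,\zeta}(wt),\qquad F_{m,\zeta}(t)\le\frac{t\,m(\mathbb R)}\zeta,\qquad F_{m,\zeta'}\le F_{m,\zeta}\le\Big(\frac{\zeta'}\zeta\Big)^2F_{m,\zeta'}.\tag{12}$$

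**Lemma 2 (A bound uniform in the gap).** *Let $m$ be a probability measure on $[-R,R]$. For all $\zeta\ge0$, $u>0$, and $k\ge1$,*

$$F_{m,\zeta}(t)\le t/u+ku^2+R^2/k.$$

*In particular, $F_{m,\zeta}(t)\le2t^{2/3}+R^2$.*

*Proof.* It suffices to treat $\zeta>0$. In the orthonormal-polynomial basis, $\Omega$ is tridiagonal with off-diagonal entries $a_j\le R$. Take $D$ diagonal with entries $d_j=uk/(j+k)$. Then $\frac12\sum d_j^2\le ku^2$, the last term of $\mathcal S$ is at most $t/u$, and

$$\mathcal K(D)\le R^2\sum_{j\ge1}\frac{(d_{j-1}-d_j)^2}{d_{j-1}d_j}=R^2\sum_{j\ge1}\frac1{(j+k-1)(j+k)}=\frac{R^2}k.$$

Truncation to rank $n$ adds at most $R^2d_{n-1}^2/\zeta^2$, which tends to zero. □

### B.1 Convergence of the transform

For finite $m$, let

$$L_T(m)=T^2\,\tau\log\Big(1+tT^{-3}\int Q_{x/T}\,m(dx)\Big).$$

Substitute $(\Omega/T,D/T,t/T^3)$ for $(\Omega,D,t)$ in Theorem 1. This gives

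$$L_T(m)=\inf_D\Big\{T^2\operatorname{tr}\ell\big(T^{-1}V_0^{-1/2}DV_0^{-1/2}\big)+\frac{g^2}2\|[\Omega,D]\|_{\widetilde UV}^2+t\langle\mathbf 1,\widetilde U^{-1}\mathbf 1\rangle\Big\},$$

where now $V_0=1+\Omega^2/T^2$, $V=V_0+D/T$, and $\widetilde U=T\varepsilon+\Omega^2/T+D$. The operators $\widetilde U$ and $V$ commute. Since $\ell(x)\le x^2/2$ for $x\ge0$ and $\widetilde UV\ge\widetilde U\ge T\varepsilon+D$,

$$L_T(m)\le F_{m,T\varepsilon}(t).\tag{13}$$

For the reverse bound, fix $\zeta'>\zeta$ and let $m^R$ be the restriction of $m$ to $[-R,R]$. Equation (13) and Lemma 2 show that $L_T(m^R)$ is bounded. Near-minimizers therefore have $\|D\|_2=O(1)$, by the first term of the cost.

For these operators, $V=1+O(1/T)$ and the first term is $(\frac12+o(1))\|D\|_2^2$. Also $\widetilde U\le\zeta'+D$ for large $T$. Hence

$$\liminf L_T(m)\ge\liminf L_T(m^R)\ge F_{m^R,\zeta'}(t)\ge F_{m,\zeta'}(t)-t\,m(|x|>R)/\zeta'.$$

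The last inequality comes from extending $D$ by zero. Let $R\to\infty$ and then $\zeta'\downarrow\zeta$. With Eqs. (12) and (13), this proves $L_T(m)\to F_{m,\zeta}(t)$.

### B.2 Convergence of the measures

For positive operators $C,C'$, we have

$$\tau\log(1+C)\le\tau\log(1+C+C')\le\tau\log(1+C)+\tau\log(1+C').$$

To see this, integrate $0\le\tau[C'(1+C+rC')^{-1}]\le\tau[C'(1+rC')^{-1}]$ over $0\le r\le1$. By Section B.1, $F_{m,\zeta}$ is monotone and subadditive in $m$. Equation (12) extends subadditivity to countable sums when $\zeta>0$, and letting $\zeta\downarrow0$ covers $\zeta=0$.

Put $w_n=m([n,n+1))$ and apply Lemma 2 to each unit interval. When $tw_n\le1$, choose $u=1/k=\sqrt{tw_n}$. The result is

$$F_{m,\zeta}(t)\le3\sum_n\max\{(tw_n)^{1/2},(tw_n)^{2/3}\}.\tag{14}$$

Under the hypotheses of Theorem 2, $F=F_{h,\zeta}$ is thus finite, with $F(0+)=0$ and $F(t)=o(t)$ at infinity. For $\zeta=0$, this follows from Eq. (14), since $h'\in L^2$ implies $\sum\sqrt{w_n}<\infty$. For $\zeta>0$, use $F(t)\le t/\zeta$ and $F(t)\le2t^{2/3}+R^2+t\,m_h(|x|>R)/\zeta$.

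Now $L_T(m_h)=\int\log(1+ty)\,d\sigma_T$. In particular, the measures $\log(1+y)\,\sigma_T(dy)$ have bounded mass on the compact space $[0,\infty]$. The function $\log(1+ty)/\log(1+y)$ is continuous there, with endpoint values $t$ and $1$. Each subsequential limit therefore yields

$$F(t)=\alpha_0t+\alpha_\infty+\int_{(0,\infty)}\log(1+ty)\,\sigma(dy),$$

where $\alpha_0,\alpha_\infty\ge0$ are its endpoint masses. Both vanish by the preceding paragraph. The Stieltjes transform $F'(t)=\int(t+1/y)^{-1}d\sigma$ determines $\sigma$, so the whole sequence converges.

If $\zeta>0$, Eq. (1) puts all $\sigma_T$ on a common bounded interval. Testing against $y^p/\log(1+y)$ proves convergence of the moments. □

## C PROOF OF THE TRIADIC EXPANSION

### C.1 Separating the constant function

Let $m$ be a probability measure, $\zeta>0$, and $s=t^{1/3}$. Split $L^2(m)=\mathbb C\mathbf 1\oplus\mathbf 1^\perp$. For $D\in\mathcal D(m)$, write

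$$U=\zeta+D=\begin{pmatrix}u+q&-\xi^*U_1\\-U_1\xi&U_1\end{pmatrix},\qquad q=\xi^*U_1\xi,\qquad U_1=\zeta+D_1.$$

The Schur complement is $u=1/\langle\mathbf 1,U^{-1}\mathbf 1\rangle\ge\zeta$. Discard the off-diagonal blocks from $\|D\|_2^2$ and use the tangent bound $t/u\ge2s^2-su$. This gives

$$\mathcal S(D)-\big(\tfrac32s^2-\zeta s\big)\ge\tfrac12(u-s-\zeta)^2+(u-\zeta)q+\tfrac12\|D_1\|_2^2+\mathcal K(D).\tag{15}$$

Assume now that $m$ is centered, is supported in $[-R,R]$, and has variance $a^2>0$. With $e=\Omega\mathbf 1/a$,

$$\Omega=\begin{pmatrix}0&ae^*\\ ae&\Omega_1\end{pmatrix}.$$

Let $m_1$ be the spectral measure of $\Omega_1$ in $e$. It is a probability measure on $[-R,R]$, and its Jacobi matrix is that of $m$ with the first row and column deleted. Since $e$ is cyclic for $\Omega_1$, we may identify $\mathbf 1^\perp$ with $L^2(m_1)$ and $e$ with the constant function.

Factor $U=\Gamma^*\Gamma$, and define

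$$\Gamma=\begin{pmatrix}\sqrt u&0\\-p&U_1^{1/2}\end{pmatrix},\qquad p=U_1^{1/2}\xi,\qquad w=U_1^{-1/2}e,\qquad B'=U_1^{1/2}\Omega_1U_1^{-1/2}.$$

Direct multiplication gives

$$B:=\Gamma\Omega\Gamma^{-1}=\begin{pmatrix}B_{00}&B_{01}\\B_{10}&B_{11}\end{pmatrix}=\begin{pmatrix}a\,w^*p&a\sqrt u\,w^*\\ u^{-1/2}\big(aU_1^{1/2}e+B'p-a(w^*p)p\big)&B'-a\,pw^*\end{pmatrix}.\tag{16}$$

Since $B-B^*=(\Gamma^*)^{-1}[U,\Omega]\Gamma^{-1}$, we have $\mathcal K(D)=\frac12\|B-B^*\|_2^2$. Likewise, the commutator cost of $D_1$ for the measure $m_1$ is $\mathcal K_1=\frac12\|B'-B'^*\|_2^2$.

We also need the departure-from-normality bound (Henrici, 1962)

$$\|B\|\le R+\sqrt{\mathcal K(D)}.\tag{17}$$

In finite dimension, the Schur form of $B$ has real diagonal entries in $[-R,R]$. Its strictly triangular part therefore has squared Hilbert–Schmidt norm $\frac12\|B-B^*\|_2^2$, which proves Eq. (17).

In general, replace $\Omega$ by the step approximations of Section A.2, chosen with $\|\Omega_n\|\le R$. Then $U^{1/2}\Omega_nU^{-1/2}$ is the direct sum of a finite matrix and a self-adjoint operator of norm at most $R$, so the bound holds for it. Both sides converge as $n\to\infty$, and $B$ is unitarily equivalent to $U^{1/2}\Omega U^{-1/2}$.

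### C.2 Removing one Jacobi coefficient

**Lemma 3 (Cube-root recursion).** *Fix $\Lambda\ge1$ and let $0\le\zeta\le\Lambda$. Let $m$ be a centered probability measure on $[-t^{1/9},t^{1/9}]$ with variance $a^2\in[1/\Lambda,\Lambda]$. For large $t$,*

$$F_{m,\zeta}(t)=\tfrac32t^{2/3}-\zeta t^{1/3}+F_{m_1,\zeta}(a^2t^{1/3})+O(1).\tag{18}$$

*The threshold for $t$ and the implied constant depend only on $\Lambda$.*

*Proof.* The estimates below are uniform in $0<\zeta\le\Lambda$, so the case $\zeta=0$ follows by taking a limit. Here $R=s^{1/3}$, and Lemma 2 gives

$$F_{m_1,\zeta}(a^2s)=O(s^{2/3}).\tag{19}$$

The cost defining this quantity is $\mathcal S_1=\frac12\|D_1\|_2^2+\mathcal K_1+a^2s\|w\|^2$.

*Upper bound.* Choose $D_1$ within $1$ of its infimum. Then $\|U_1\|=O(s^{1/3})$. Take $u=s$ and $\xi=0$, which is admissible once $s\ge\zeta$. Equation (16) gives

$$\mathcal K(D)=\mathcal K_1+a^2s\|w\|^2-2a^2+a^2\langle e,U_1e\rangle/s.$$

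Thus $\mathcal S(D)=s^2+\frac12(s-\zeta)^2+\mathcal S_1+O(1)$, as required.

*Lower bound.* Choose $D$ within $1$ of the infimum for $m$. By the upper bound and Eq. (19), the left side of Eq. (15) is $O(s^{2/3})$. Every term on the right is nonnegative, so

$$u=s+O(s^{1/3}),\qquad\|p\|^2=q=O(s^{-1/3}),\qquad\mathcal K(D)=O(s^{2/3}).$$

Equation (17) now gives $\|B\|=O(s^{1/3})$. The blocks $B_{01}$ and $B_{11}$ in Eq. (16) yield, in turn,

$$\|w\|^2=O(s^{-1/3}),\qquad\|p\|\|w\|=O(s^{-1/3}),\qquad\|B'\|=O(s^{1/3}).$$

Consequently,

$$B_{01}B_{10}=a^2+a\,w^*B'p-a^2(w^*p)^2=O(1).$$

Since $(u-s)\|w\|^2=O(1)$ as well,

$$\|B_{01}^*-B_{10}\|^2\ge a^2u\|w\|^2-O(1)=a^2s\|w\|^2-O(1).\tag{20}$$

For the lower block, $\|B_{11}-B_{11}^*\|_2=O(s^{1/3})$ and $\|B'-B_{11}\|_2=O(s^{-1/3})$. Therefore

$$\tfrac12\|B_{11}-B_{11}^*\|_2^2=\mathcal K_1+O(1).\tag{21}$$

The left sides of Eqs. (20) and (21) sum to at most $\mathcal K(D)$. Substituting into Eq. (15),

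$$\mathcal S(D)\ge\tfrac32s^2-\zeta s+\mathcal S_1-O(1).$$

Finally, $\mathcal S_1\ge F_{m_1,\zeta}(a^2s)$. □

### C.3 Iteration and identification

*Proof of Theorem 3.* Fix $J$ and put $R=t^{1/3^{J+2}}$. Let $\bar m$ be $m_h$ conditioned on $[-R,R]$, and let $t_0=t\,m_h([-R,R])$. Write $O(t^{-\infty})$ for a quantity that decays faster than every power of $t$.

Since $m_h$ has all moments, its masses on unit intervals decay faster than every power. Monotonicity, subadditivity, and Eq. (14) applied to the discarded tail give

$$F_{h,\zeta}(t)=F_{\bar m,\zeta}(t_0)+O(t^{-\infty}),\qquad t_0=t+O(t^{-\infty}).$$

Each fixed moment of $\bar m$ differs from that of $m_h$ by $O(t^{-\infty})$. Squared Jacobi parameters are ratios of products of Hankel determinants, and these determinants are positive because $m_h$ has infinite support. Hence $\bar a_j=a_j+O(t^{-\infty})$ for $j\le J$.

Let $\bar m_j$ be obtained by deleting $j$ rows and columns of the Jacobi matrix of $\bar m$. It is even, is supported in $[-R,R]$, and has variance $\bar a_{j+1}^2$. Define $t_j=\bar a_j^2t_{j-1}^{1/3}$. By Eq. (6),

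$$t_j^{1/3}=b_j\,t^{1/3^{j+1}}+O(t^{-\infty}).$$

For large $t$, we have $R\le t_j^{1/9}$ for all $j<J$. Applying Lemma 3 $J$ times gives

$$F_{\bar m,\zeta}(t_0)=\sum_{j<J}\big(\tfrac32t_j^{2/3}-\zeta t_j^{1/3}\big)+F_{\bar m_J,\zeta}(t_J)+O(1).$$

By Lemma 2, $0\le F_{\bar m_J,\zeta}(t_J)\le2t_J^{2/3}+R^2=O(t^{2/3^{J+1}})$. □

*Proof of Corollary 1.* The part of either measure on $[y_0,\infty)$ contributes $O(\log t)$ to Eq. (5). The two transforms therefore differ by $O(\log t)$, so their expansions coincide.

The exponents in Eq. (7) are positive and pairwise distinct. The coefficient of $t^{1/3}$ determines $\zeta$, and that of $t^{2/3^{j+1}}$ determines $b_j$. Equation (6) recovers $a_j^2=b_j^3/b_{j-1}$. The Jacobi matrices have zero diagonal, so they agree, and hence so do all moments of $m_h$ and $m_{\tilde h}$.

Carleman's theorem states that a measure on $\mathbb R$ is determined by its moments if $\sum_j(\int x^{2j}dm)^{-1/(2j)}=\infty$ (Akhiezer, 1965). For $m_h$, this is the quasi-analyticity condition. □

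## D KERNELS WITH JUMPS

*Proof of Proposition 1.* Write $F=F_{h,\zeta}$ and $s=t^{1/3}$. Equation (15) gives $F(t)\ge\frac32s^2-\zeta s$.

For the upper bound, fix a large $R$. By Lemmas 2 and 3, the restriction of $m_h$ to $[-R,R]$ contributes at most $(\frac32+o(1))t^{2/3}$. A unit interval of mass $w_n=O(n^{-2})$ contributes at most

$$\min\{tw_n/\zeta,\ 2(tw_n)^{2/3}+1\}=O\big((tw_n)^{2/3}\big).$$

The intervals outside $[-R,R]$ thus total $O(R^{-1/3}t^{2/3})$. Letting $t\to\infty$ and then $R\to\infty$ proves $F(t)\sim\frac32t^{2/3}$.

Concavity gives $F'(t)\sim t^{-1/3}$. With $n(x)=\sigma_{h,\zeta}([1/x,\infty))$, we have $F'(t)=\int(t+x)^{-1}dn(x)$. Karamata's theorem for Stieltjes transforms (Bingham et al., 1987, Theorem 1.7.4) says that, for nondecreasing $n$, this asymptotic is equivalent to $n(x)\sim\frac{3\sqrt3}{4\pi}x^{2/3}$.

For the last assertion, fix $\theta>0$. Suppose that, for arbitrarily large $s$, some $D$ makes the left side of Eq. (15) at most $\theta s$. Put $r_0=(2\theta s)^{-1/2}$. For large $s$, Eq. (15) gives

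$$u\ge s/2,\qquad\|U_1\|\le2/r_0,\qquad\sqrt{2\mathcal K(D)}\le1/r_0.$$

Let $v_r=e^{ir\Omega}\mathbf 1$ and $f(r)=\langle v_r,U^{-1}v_r\rangle$. This function is differentiable because $U^{-1}-\zeta^{-1}$ has bounded frequency support. The identity $[\Omega,U^{-1}]=-U^{-1}[\Omega,D]U^{-1}$ gives $|f'|\le\sqrt{2\mathcal K(D)}\,f$. Since $f(0)=1/u$, we obtain $f(r_0)\le3/u$.

The vector $z=v_{r_0}-\phi_h(r_0)\mathbf 1$ is orthogonal to $\mathbf 1$, and $\|z\|^2=1-\phi_h(r_0)^2\ge\kappa r_0$. Cauchy–Schwarz and the triangle inequality give

$$\frac\kappa{4\theta s}\le\frac{\|z\|^2}{\|U_1\|}\le\langle z,U^{-1}z\rangle\le\frac{(1+\sqrt3)^2}u\le\frac{15}s.$$

Hence $\theta\ge\kappa/60$, and the lower limit in the proposition is at least $-\zeta+\kappa/60$. □
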